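# Minimax Optimizer Routing on One Trajectory without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A router trains one model with a portfolio of $K$ optimizers. It sees each of $B$ stochastic gradients and then decides which optimizer applies it; no update can be repeated or reversed. For $d$-dimensional quadratics and contractive linear optimizers, the known guarantee compares the terminal loss with that of the best fixed optimizer. It assumes persistent excitation at a level $\kappa$ and has order $d\sqrt{\log B/(\kappa B)}$.

We remove the excitation assumption and strengthen the benchmark. A model-free router comes within $O(\sqrt{K/B})$ of the best fixed optimizer, with no dimension or logarithmic factor. A planning router comes within $O(d\sqrt{\log B/B})$ of the best of all $K^B$ schedules. For i.i.d. noise of unknown law, a variant comes within $O(\sqrt{(d^2\log B+\log K)/B})$ of the optimal gradient-contingent router that knows the problem. Lower bounds match the first rate among dimension-free bounds. They match the other two, including the logarithm, for every $K\ge2$ and $d\ge4$ once $B$ is large.

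## 1 Introduction

When a model can be trained only once, its optimizer has to be selected from what that run reveals. Anonymous (2027) formalized this task as routing on one irreversible trajectory. Their three routers fit a quadratic model during a calibration phase, and their Theorem 1 bounds the expected excess terminal loss over the best fixed optimizer.

That theorem has two restrictions. First, the calibration iterates must be persistently exciting (PE), meaning that they spread in every direction. This fails, for instance, whenever the iterates stay in a proper affine subspace. Second, the benchmark never switches, although the same paper shows that reacting to gradients can be strictly better. We therefore ask: *without excitation, how close can one run come to the best possible use of the portfolio?*

The difficulty is that the router cannot choose where to query. It must steer the state to informative points using only the portfolio, and steering requires the model that it is trying to learn.

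**Contributions.**

1. **Best fixed optimizer.** Anchor–Halve converts gradients into loss differences and attains regret $O(\sqrt{K/B})$. It knows neither the update maps nor any problem constant (Theorem 1(a)).
2. **Best schedule.** Under the hypotheses of the earlier theorem with PE deleted, Explore–Plan competes with every schedule at rate $d\sqrt{\log B/B}$. The bound is uniform in $K$ and in the size of the optimizer memory (Theorem 1(b)).
3. **Optimal router.** For i.i.d. noise of unknown law, Explore–Plan competes with every router (Theorem 1(c)).
4. **Matching lower bounds.** Theorem 2 shows that these rates are optimal in the regimes stated there.

**Scope.** The objective is quadratic throughout. The first result also covers nonlinear optimizers, frozen private memories and minibatch noise, provided that each optimizer forgets its starting state.

## 2 Related work

**Optimizer selection and switching control.** The protocol, the model and the fixed benchmark are those of Anonymous (2027), which is the closest work (Table 1). Richman & Wüthrich (2026) select optimizers empirically by trying each from the current weights, which requires copies of the model. Lin et al. (2023) and Li et al. (2023) bound cumulative policy regret on one trajectory. Sun & Jadbabaie (2026) identify a matching controller from a finite list, and Abbaszadeh Chekan (2026) identifies the best mode of a switched linear-quadratic system. Both inject exciting inputs, which a router cannot do.

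Table 1: Guarantees for routing. The state dimension is $p$.

| Router | Benchmark | PE | Noise | Regret |
|---|---|---|---|---|
| PE–Commit, PE–Post | fixed | yes | fixed covariance | $d\sqrt{\log B/(\kappa B)}$ |
| PE–RCR | fixed | yes | fixed covariance | $d\sqrt{\log^3B/(\kappa B)}$ |
| Theorem 1(a) | fixed | no | fixed, unknown covariance | $\sqrt{K/B}$ |
| Theorem 1(b) | all schedules | no | fixed, known covariance | $d\sqrt{\log B/B}$ |
| Theorem 1(c) | all routers | no | i.i.d., unknown law | $\sqrt{(d^2\log B+\min\{p,\log K\})/B}$ |

**Exploration of unknown dynamics.** Kakade et al. (2020) obtain square-root regret, up to logarithms and without PE, for linearly parameterized dynamics. Their analysis uses resets and nondegenerate Gaussian noise. Here there are no resets, and the noise may be discrete, degenerate and of unknown law. Planning to maximize uncertainty comes from reward-free exploration (Jin et al., 2020; Sukhija et al., 2023). Planning with sampled noise is empirical dynamic programming (Haskell et al., 2016).

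**Tools from bandits.** Our elimination scheme adapts median elimination and sequential halving (Even-Dar et al., 2006; Karnin et al., 2013). The regression potentials are those of Dani et al. (2008) and Abbasi-Yadkori et al. (2011). Discounting old data appears in Russac et al. (2019), and down-weighting uncertain samples in He et al. (2022). We combine these two devices to remove the logarithms that the potentials usually introduce. Our lower bounds embed the standard multi-armed and hypercube constructions (see Lattimore & Szepesvári, 2020) into optimizer dynamics.

## 3 Routing and its three benchmarks

**Protocol.** Let $K,B\ge2$. The state $z_q\in\mathbb R^p$ holds the iterate $x_q=Cz_q\in\mathbb R^d$ and all optimizer memory. At step $q=0,\dots,B-1$, the router observes $g_q=\nabla f(x_q)+\xi_q$ and then picks the method $i_q\in[K]$ that produces $z_{q+1}$. We write $\mathcal F_q$ for the history before $g_q$.

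**Benchmarks.** Let $J_i$ be the expected terminal loss of using method $i$ for all $B$ steps from $z_0$. From the same initial state, define:

- $J^{\rm fix}=\min_iJ_i$;
- $J^{\rm sch}$, the least expected terminal loss of a deterministic schedule in $[K]^B$;
- $J^{\rm all}$, the infimum over all routers, including those that know $f$ and the noise law.

With $\mathrm{Reg}^a_B=\mathbb Ef(x_B)-J^a$, we have $\mathrm{Reg}^{\rm fix}_B\le\mathrm{Reg}^{\rm sch}_B\le\mathrm{Reg}^{\rm all}_B$.

### 3.1 Quadratic objectives without excitation

Put $\Theta=[H\ b]$ and $\phi(z)=((Cz)^\top,1)^\top$. The model is
$$f(x)=f_\Theta(x)=\tfrac12x^\top Hx+b^\top x,\qquad g_q=\Theta\phi(z_q)+\xi_q,\qquad z_{q+1}=A_{i_q}z_q-D_{i_q}g_q,$$
with $A_i,D_i,C$ known. Unmarked matrix norms are operator norms.

**Assumption 1 (Noise and stability).**

(i) Under every router and after every history, $\mathbb E[\xi_q\mid\mathcal F_q]=0$, $\mathbb E[\xi_q\xi_q^\top\mid\mathcal F_q]=\Sigma$ and $\|\xi_q\|\le W$, with $W$ known.

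(ii) $\Theta$ lies in a known compact set $\mathfrak T$. Each member of $\mathfrak T$ satisfies $H=H^\top$, $\|H\|\le L$, $\|b\|\le G$ and $\max_i\|A_i-D_iHC\|\le\rho$, where $0<\rho<1$.

This is Assumption 1 of Anonymous (2027) without PE, strong convexity or convexity of $\mathfrak T$. Set
$$c_C=\|C\|,\quad c_D=\max_i\|D_i\|,\quad \zeta=\|z_0\|+\frac{c_D(G+W)}{1-\rho},\quad X=c_C\zeta,\quad\Phi=\sqrt{1+X^2}.$$
For $\Theta'\in\mathfrak T$ and $\|\xi\|\le W$, the map
$$T_i^{\Theta'}(z,\xi)=A_iz-D_i(\Theta'\phi(z)+\xi)$$
is a $\rho$-contraction of $\mathcal Z=\{\|z\|\le\zeta\}$ into itself.

The letter $c$ denotes constants that depend only on $\rho$ and on upper bounds for $L,G,W,c_C,c_D,\|z_0\|$. We write $a\lesssim b$ for $a\le cb$. These constants never depend on $d,p,K$ or $B$.

## 4 Methods and guarantees

**Losses from gradients.** The trapezoid rule is exact for quadratics:
$$f(x)-f(x')=\tfrac12(\nabla f(x)+\nabla f(x'))^\top(x-x').\tag{1}$$
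Also, the average of the observed gradients estimates the gradient at the average iterate, even though that point is never queried. Taking it as $x'$ turns each later gradient into a loss measurement.

> **Algorithm 1: Anchor–Halve.** If $B<32K$, use method 1 throughout. Otherwise:
>
> 1. **Anchor.** Run method 1 for $\lceil B/4\rceil$ steps. Let $\bar x$ and $\bar g$ be the average iterate and gradient.
> 2. **Halve.** In round $r=0,\dots,\lceil\log_2K\rceil-1$, run each surviving method for $n_r=\lceil2^{r/2}B/(32K)\rceil$ consecutive steps. Score it by the average of $\frac12(g_q+\bar g)^\top(x_q-\bar x)$ over those steps. Keep the half with the lowest scores, rounding up.
> 3. **Commit.** Use the last survivor for the remaining steps.

**Two planners.** Explore–Plan has a *schedule variant*, with $\nu=2$ and $\chi=0$, and a *feedback variant*, with $\nu=1$ and $\chi=\min\{p,\log K\}$. Both plan over $h=\lceil\log B/\log(1/\rho)\rceil$ steps. Given a model $\Theta'$ and a terminal reward $\psi$ on $\mathcal Z$, they act as follows.

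The schedule planner executes a word in $[K]^h$ that maximizes $\mathbb E\psi(Z_h)^2$ in model $\Theta'$ from the current state. It is used only when $\psi^2$ is quadratic, so it needs only $\Sigma$.

The feedback planner uses estimated noise laws $\widehat P_1,\dots,\widehat P_h$. It computes
$$\hat v_0=\psi,\qquad\hat v_r=\mathcal B^{\Theta',\widehat P_r}\hat v_{r-1},\qquad(\mathcal B^{\Theta',Q}v)(z)=\int\max_iv(T_i^{\Theta'}(z,\xi))\,Q(d\xi).$$
With $r$ steps left, it observes $g$ and picks a maximizer of $\hat v_{r-1}(A_iz-D_ig)$.

Put $\bar d=d+1$ and $\tau_k=\bar d\,2^{-k/2}$, and define the uncertainty $u_V(z)=\|V^{-1/2}\phi(z)\|$. Let $k_*$ be the largest integer with $2^{k_*}\le B/(8(h+1)+\chi/\bar d^2)$.

> **Algorithm 2: Explore–Plan.** If $k_*<0$, use method 1 throughout. Otherwise:
>
> 1. **Sample the noise** (feedback variant only). For $r=1,\dots,h$ in order, run method 1 for $N_r=\lceil B/(8r^2)\rceil$ steps. On this batch, fit $(\sum g\phi^\top)(I+\sum\phi\phi^\top)^{-1}$. Project the residuals onto the ball of radius $W$, and let $\widehat P_r$ be their empirical law.
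> 2. **Explore.** Start with $V=I$ and $R=0$. In phase $k=0,\dots,k_*$, set $V\leftarrow(V+I)/2$, $R\leftarrow R/2$ and $V_\circ=V$. Then run $2^k$ episodes of the following form.
>    - Fit $\widehat\Theta\in\arg\min_{\Theta'\in\mathfrak T}\|(\Theta'V-R)V^{-1/2}\|$.
>    - Run the planner for $(\widehat\Theta,u_V)$, visiting $Z_0,\dots,Z_h$. Take one more step with method 1.
>    - Independently draw $r\in\{0,\dots,h\}$ with probability $\pi_r\propto\rho^r$. Let $\tilde z=Z_{h-r}$, and let $\tilde g$ be the gradient observed there.
>    - With $w=(1+u_{V_\circ}(\tilde z)/\tau_k)^{\nu-2}$, add $w\phi(\tilde z)\phi(\tilde z)^\top/\bar d$ to $V$ and $w\tilde g\phi(\tilde z)^\top/\bar d$ to $R$.
> 3. **Finish.** Let $\widehat\Theta$ be the fit from a uniformly random episode of the last phase. Use method 1 until $h$ steps remain. The schedule variant then executes the word with the least expected terminal loss in model $\widehat\Theta$. The feedback variant runs its planner for $(\widehat\Theta,-f_{\widehat\Theta}\circ C)$.

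Step 1 takes at most $\pi^2B/48+h$ steps, Step 2 takes at most $B/4$, and $h\le B/8$. The algorithm therefore fits in the budget.

**Computational cost.** Anchor–Halve adds $O(d)$ operations per step and one sort per round. The schedule planner can enumerate its $K^h$ words, whose number is polynomial in $B$ for fixed $K$ and $\rho$. We do not claim a polynomial-time implementation of the feedback planner.

### 4.1 Main result

**Theorem 1 (Routing without excitation).** *Let Assumption 1 hold. Each router below uses exactly $B$ gradients and $B$ updates on one trajectory.*

*(a) With $\Sigma$ unknown, Anchor–Halve satisfies*
$$\mathrm{Reg}^{\rm fix}_B\le216\,X\Big(W+(LX+G)\sqrt{\tfrac{2}{1-\rho}}\Big)\sqrt{\frac KB}.$$

*(b) With $\Sigma$ known, the schedule variant of Explore–Plan satisfies*
$$\mathrm{Reg}^{\rm sch}_B\le c\,d\sqrt{\frac{\log B}B}.$$

*(c) If each $\xi_q$ is independent of $\mathcal F_q$ and has one unknown law $P$, the feedback variant satisfies*
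$$\mathrm{Reg}^{\rm all}_B\le c\sqrt{\frac{d^2\log B+\min\{p,\log K\}}B}.$$

**Theorem 2 (Lower bounds).** *There are absolute constants $c_0,B_0>0$ with the following property. In each case below, there is a portfolio of $K$ methods and a convex class $\mathfrak T$ such that every router incurs the stated regret on some member of $\mathfrak T$. Assumption 1 holds with $\frac12I\preceq H\preceq\frac32I$, $G=\sqrt2$, $W=c_C=1$, $c_D=\frac14$, $\rho=\frac34$ and $z_0=0$. The noise is i.i.d. with known law.*

*(a) For $B\ge K$ and $p=d=K+3$,*
$$\mathrm{Reg}_B^{\rm fix}\ge c_0\sqrt{K/B}.$$

*(b) For $B\ge B_0$, $4\le d\le B^{1/4}$ and some $p=O(d\log B)$,*
$$\mathrm{Reg}_B^{\rm all}\ge\mathrm{Reg}_B^{\rm sch}\ge c_0\min\{d,\log K\log B\}\sqrt{\frac{\log B}B}.$$

**Discussion.** Among dimension-free bounds, $\sqrt{K/B}$ is the minimax rate for the fixed benchmark. With memory size unrestricted, $d\sqrt{\log B/B}$ is the minimax rate for schedules whenever $B\ge B_0$ and $4\le d\le\min\{B^{1/4},\log K\log B\}$. It is also the minimax rate for all routers if, in addition, $\log K\le d^2\log B$. In that regime, competing with gradient-contingent decisions under an unknown noise law costs only a constant factor.

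Part (c) also gives $\mathrm{Reg}_B^{\rm fix}\le-(J^{\rm fix}-J^{\rm all})+o(1)$. The learned router thus collects the entire value of switching, with no condition on score margins.

These results are consistent with Proposition 4 of Anonymous (2027). That proposition concerns identifying the better next method after one prescribed calibration, and the loss gap in its example decays exponentially with the calibration length.

**Proof sketch.** Part (a) follows from (1), because the losses of successive halving rounds decrease geometrically. For (b) and (c), we measure a model by its gradient prediction error on the states that routing can produce. Contraction makes this error comparable under the true and fitted dynamics, so it suffices to seek uncertainty in the fitted model.

If one phase leaves uncertainty $\Omega$ times its target, the next leaves at most $c\,\Omega^{7/8}$ times its own. Hence $\Omega$ stays bounded and regression contributes no logarithm. The remaining logarithm is the episode length. Theorem 2(b) shows that it is necessary, using memory that can expose an informative iterate only once in order $\log B$ steps. Appendix A gives the full proofs.

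## 5 Limitations and conclusion

The bounds hold in expectation, and we have not optimized their dependence on $1-\rho$. Part (c) assumes i.i.d. noise, which is stronger than Assumption 1(i). The lower bounds use artificial portfolios, and Theorem 2(b) uses memory that grows with $\log B$. The exact rates for bounded $p$, and for $d\gg\log K\log B$, remain open.

Within the quadratic model, persistent excitation is unnecessary, and one run suffices to compete with the optimal router.

## A Full proofs for Anchor–Halve and Explore–Plan

### A.1 Forgetting and the fixed benchmark

We prove Theorem 1(a) under a weaker hypothesis, which allows arbitrary update maps.

**Assumption 2 (Forgetting).** The objective is quadratic. Under every router, $\|x_q\|\le X$, $\mathbb E[\xi_q\mid\mathcal F_q]=0$ and $\mathbb E[\|\xi_q\|^2\mid\mathcal F_q]\le W^2$. There is a nonincreasing sequence $(a_t)_{t\ge0}$ with finite sum $\bar a$ such that applying any method $i$ for $t$ steps after any history gives
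$$|\mathbb E[f(x_{q+t})\mid\mathcal F_q]-J_i|\le a_t\qquad(0\le t\le B-q).$$

**Theorem 3.** *Under Assumption 2, Anchor–Halve has $\mathrm{Reg}_B^{\rm fix}\le108\,v\sqrt{K/B}$, where $v=2WX+\sqrt{2a_0\bar a}$.*

*Proof.* The case $t=0$ bounds every regret by $a_0\le v$, so assume $B\ge32K$. Round $r$ has at most $2K2^{-r}$ methods, and $n_r\le2^{r/2}B/(16K)\le B/4$. The rounds use at most $\frac B8\sum_r2^{-r/2}<0.43B$ steps. Hence at least $B/4$ steps remain for the commitment.

Let $\bar\xi=\bar g-\nabla f(\bar x)$. Since $\nabla f$ is affine, $\bar\xi$ is the average noise of the anchor phase, and $\mathbb E\|\bar\xi\|\le W/\sqrt{n_r}$. By (1),
$$\tfrac12(g_q+\bar g)^\top(x_q-\bar x)=f(x_q)-f(\bar x)+\tfrac12\xi_q^\top(x_q-\bar x)+\tfrac12\bar\xi^\top(x_q-\bar x).$$
Condition on the start of round $r$, and consider the block of method $i$. The last term is at most $X\|\bar\xi\|$ in absolute value. The preceding one is a martingale difference with variance at most $W^2X^2$.

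For $Y_q=f(x_q)-J_i$ and $q\le q'$ in the block, conditioning on $\mathcal F_q$ gives $|\mathbb EY_qY_{q'}|\le a_0a_{q'-q}$. The block average of $Y_q$ therefore has second moment at most $2a_0\bar a/n_r$. Let $E_i$ be the absolute difference between the score of $i$ and $J_i-f(\bar x)$. Its conditional mean is at most
$$X\|\bar\xi\|+\big(WX+\sqrt{2a_0\bar a}\big)/\sqrt{n_r}.$$

Let $\mathcal S$ and $\mathcal S'$ be the survivors before and after the round, and let $i^*$ minimize $J_i$ on $\mathcal S$. If $i^*$ is eliminated, then $J_j\le J_{i^*}+E_{i^*}+E_j$ for every $j\in\mathcal S'$. Averaging over $j$ gives a bound that also holds when $i^*$ survives:
$$\min_{\mathcal S'}J_j-\min_{\mathcal S}J_j\le E_{i^*}+\frac2{|\mathcal S|}\sum_{j\in\mathcal S}E_j.$$
The right side has expectation at most $3v/\sqrt{n_r}$. The sum over all rounds is at most
$$\frac{3\sqrt{32}}{1-2^{-1/4}}\,v\sqrt{K/B}\le107\,v\sqrt{K/B}.$$
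The final $t\ge B/4$ steps add at most $a_t\le\sqrt{a_0\bar a/t}\le v\sqrt{K/B}$. ∎

*Proof of Theorem 1(a).* We argue as in Lemmas 1 and 5 of Anonymous (2027). Apply method $i$ for $t$ steps after two histories that end at $z,z'\in\mathcal Z$. The terminal covariances agree, and the terminal means differ by $(A_i-D_iHC)^t(z-z')$. The expected losses thus differ by at most $a_t=2X(LX+G)\rho^t$. Since $J_i$ is an average of such $t$-step values, Assumption 2 holds, and Theorem 3 gives the claim. ∎

**Remark 1 (Minibatches and private memory).** Let the updates be arbitrary maps $z^+=\Psi_i(z,\omega_q)$ of i.i.d. samples $\omega_q$, with iterates and noise bounded as in Assumption 2. Suppose that each $\Psi_i$ contracts, in expectation and by a factor $\rho$, its own pseudometric $\mathrm d_i(z,z')\ge\|Cz-Cz'\|$. Suppose also that the reachable states have $\mathrm d_i$-diameter at most $\Delta$. Driving two runs with the same samples gives Assumption 2 with $a_t=(LX+G)\Delta\rho^t$. Here $\mathrm d_i$ may ignore dormant memories, and the noise covariance may depend on the state.

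### A.2 Long-run values and model comparison

In Sections A.2–A.5, put $\varepsilon=\sqrt{(d^2\log B+\chi)/B}$. If $k_*<0$, then $\varepsilon\gtrsim1$, and Theorem 1(b,c) follows from boundedness of the loss. We therefore assume $k_*\ge0$. Since $\rho^h\le1/B$ and $h+1\le B$,
$$\varepsilon\lesssim\tau_{k_*}\lesssim\varepsilon,\qquad(h+1)\rho^h\le\sqrt{(h+1)\rho^h}\lesssim\varepsilon.\tag{2}$$

We treat the two variants together.

- In the feedback variant, a *plan* chooses each method from the current noise, past noise and independent randomness.
- In the schedule variant, a plan is a deterministic word, $P$ denotes the law of $\xi_0$, and all rewards are nonnegative.

Write $\langle Y\rangle=(\mathbb EY^\nu)^{1/\nu}$, and $\langle Y\rangle_{\mathcal H}$ for its conditional version. For Lipschitz $\psi$, let $S_t^{\Theta'}(\psi;z)$ be the supremum of $\langle\psi(Z_t)\rangle$ over $t$-step plans in model $\Theta'$, started at $z$ and driven by i.i.d. noise of law $P$.

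For $t'\ge t$, the last $t$ steps of a $t'$-step plan form a plan, and any $t$-step plan can be given an arbitrary prefix. Contraction then gives
$$|S_{t'}^{\Theta'}(\psi;z')-S_t^{\Theta'}(\psi;z)|\le2\zeta\rho^t\operatorname{Lip}\psi.$$
Hence there is a limit $S^{\Theta'}(\psi)$, independent of $z$, with
$$|S_t^{\Theta'}(\psi;z)-S^{\Theta'}(\psi)|\le2\zeta\rho^t\operatorname{Lip}\psi.\tag{3}$$
The functional $S^{\Theta'}$ is monotone, subadditive and positively homogeneous. We abbreviate $S=S^\Theta$.

These values also control the actual run. Conditionally on a history $\mathcal H$, a feedback router follows a plan. A word fixed by $\mathcal H$ produces the same first two state moments as under i.i.d. noise, by Assumption 1(i). Thus, for any matrix $U$ and $\psi=\|U\phi\|$, the states visited by either planner satisfy
$$\langle\psi(Z_t)\rangle_{\mathcal H}\le S(\psi)+2\zeta\rho^t\operatorname{Lip}\psi.\tag{4}$$

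**Lemma 1 (Comparison of models).** *Let $\Theta',\Theta''\in\mathfrak T$ and $e(z)=\|(\Theta'-\Theta'')\phi(z)\|$. Then*
$$S^{\Theta'}(\psi)\le S^{\Theta''}(\psi)+\frac{c_D\operatorname{Lip}\psi}{1-\rho}S^{\Theta''}(e).$$
*In particular, $S^{\Theta'}(e)\lesssim S^{\Theta''}(e)$.*

*Proof.* Drive both models from one state with the same noise and methods. Then $\|Z'_{s+1}-Z''_{s+1}\|\le\rho\|Z'_s-Z''_s\|+c_De(Z''_s)$, so
$$\|Z'_t-Z''_t\|\le c_D\sum_{r=1}^t\rho^{r-1}e(Z''_{t-r}).\tag{5}$$
Apply $\langle\cdot\rangle$ to $\psi(Z'_t)\le\psi(Z''_t)+\operatorname{Lip}\psi\,\|Z'_t-Z''_t\|$, and bound each term by (3). The remainders total $O(t\rho^t)$. Taking the supremum over plans and letting $t\to\infty$ proves the first claim. The second follows from $\operatorname{Lip}e\le2Lc_C$. ∎

### A.3 Regression and planning error

**Lemma 2 (One regression step).** *Let $V\succeq I$, $0\le\lambda\le1$, $\|\phi\|\le\Phi$ and $\|\xi\|\le W$. For a matrix $\Xi$, set $V'=V+\lambda\phi\phi^\top$ and $\Xi'=\Xi+\lambda\xi\phi^\top$. Write $M=\|\Xi V^{-1/2}\|_F^2$, $M'=\|\Xi'V'^{-1/2}\|_F^2$, $u=\|V^{-1/2}\phi\|$ and $\mu=2\lambda\xi^\top\Xi V'^{-1}\phi$. Then*
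$$M'\le M+\mu+W^2\lambda^2u^2,\qquad|\mu|\le2W\lambda u\sqrt M,\qquad\lambda u^2\le(1+\Phi^2)\log\frac{\det V'}{\det V}.$$

*Proof.* Expand $M'=\operatorname{tr}(\Xi'V'^{-1}\Xi'^\top)$. The first two claims follow from $V'\succeq V$ and Cauchy–Schwarz. For the third, use $\det V'/\det V=1+\lambda u^2$ and $\log(1+t)\ge t/(1+t)$. ∎

Call a pair $(\Theta',\psi)$ *admissible* if $\Theta'\in\mathfrak T$ and $\psi=\|U\phi\|$ for a $\bar d\times\bar d$ matrix with $\|U\|\le1$. In the feedback variant, we also admit $\psi=-f_{\Theta'}\circ C$. In all cases $\operatorname{Lip}\psi\lesssim1$.

**Lemma 3 (Planning).** *There is a random variable $\eta\ge0$, determined before exploration, with $\|\eta\|_{L^2}\lesssim\varepsilon$ and the following property. Suppose that, after a history $\mathcal H$, the planner is run for an $\mathcal H$-measurable admissible pair $(\Theta',\psi)$. With $e=\|(\Theta'-\Theta)\phi\|$, the actual states satisfy*
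$$S^{\Theta'}(\psi)\le\langle\psi(Z_h)\rangle_{\mathcal H}+c\sum_{r=1}^h\rho^r\langle e(Z_{h-r})\rangle_{\mathcal H}+\eta.$$

*Proof.* In the schedule variant, the chosen word attains $S_h^{\Theta'}(\psi;Z_0)$. Equations (3) and (5) give the claim for i.i.d. noise with $\eta=c\rho^h$. Every term depends only on the first two state moments, so the claim holds for the actual noise too.

Now consider the feedback variant. By induction, $\operatorname{Lip}\hat v_r\lesssim\rho^r$. Define the Bellman residual
$$\Delta_r(z)=\hat v_r(z)-\mathcal B^{\Theta',P}\hat v_{r-1}(z)=\int F\,d(\widehat P_r-P),$$
where
$$F(\xi)=\max_i\hat v_{r-1}(T_i^{\Theta'}(z,\xi))-\max_i\hat v_{r-1}(T_i^{\Theta'}(z,0)).$$
The quantities $\operatorname{Lip}\Delta_r$, $\operatorname{Lip}F$ and $\sup|F|$ are all at most $c\rho^r$.

Fix a sequence $\boldsymbol\xi$ of $h$ vectors of norm at most $W$. Let $\mathcal R_t(\boldsymbol\xi)$ be the set of states reached from $0$ using its first $t$ entries, under any word and any model in $\mathfrak T$. Let $\eta_r(\boldsymbol\xi)$ be the supremum of $|\Delta_r(z)|$ over admissible pairs and $z\in\mathcal R_{h-r}(\boldsymbol\xi)$. We claim that
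$$\|\eta_r(\boldsymbol\xi)\|_{L^2}\lesssim r\rho^{r/2}\varepsilon.\tag{6}$$
To prove this, let $P_r$ be the empirical law of the true noise in batch $r$, and split $\widehat P_r-P$ at $P_r$.

*Residual error.* On this batch, put $V=I+\sum\phi\phi^\top$ and $\Xi=\sum\xi\phi^\top$. The ridge fit has error $(\Xi-\Theta)V^{-1}$. Projection cannot move a residual farther from the true noise, so the projected residuals $\hat\xi$ satisfy
$$\sum\|\hat\xi-\xi\|^2\le2\|\Xi V^{-1/2}\|_F^2+2\|\Theta\|_F^2.$$
By Lemma 2 with $\lambda=1$, where each $\mu$ has mean zero, the right side has expectation at most $c\,d\log B$. Hence $\sup_F|\int F\,d(\widehat P_r-P_r)|$ has $L^2$ norm at most $c\rho^r\sqrt{d\log B/N_r}$.

*Sampling error.* Condition on the history before batch $r$. This fixes the class of functions $F$, because $\hat v_{r-1}$ uses only earlier batches.

We bound the covering numbers of this class. The Bellman operators are nonexpansive in the supremum norm. Changing $\Theta'$ by $\delta$ changes the $j$th Bellman step by at most $c\rho^j\delta$. Thus $F$ is $c$-Lipschitz, in the supremum norm, as a function of $(z,\Theta',U)$.

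The matrices range over bounded subsets of normed spaces of dimension at most $\bar d^2$. For a fixed model, two words with the same last $j$ letters give points of $\mathcal R_t$ within $2\zeta\rho^j$ of each other. For a fixed word, the point is $c$-Lipschitz in the model, by (5). Alternatively, $\mathcal R_t$ can be covered as a subset of $\mathcal Z\subset\mathbb R^p$. Taking the better cover, the supremum-norm covering numbers of the class satisfy
$$\log\mathcal N(\delta)\lesssim(d^2+\chi)\log(2+1/\delta).$$

We use the following maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.1). For $N$ i.i.d. samples and a class of functions bounded by $b$, the largest deviation of an empirical mean from its expectation has $L^2$ norm at most an absolute constant times
$$N^{-1/2}\int_0^b\sqrt{1+\log\mathcal N(\delta)}\,d\delta.$$
With $b=c\rho^r$, this is at most $c\rho^{r/2}\sqrt{(d^2+\chi)/N_r}$. Since $N_r\ge B/(8r^2)$, we obtain (6).

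*Telescoping.* Set
$$\eta'=\sum_{r=1}^h\int\eta_r\,dP^{\otimes h}+ch\rho^h.$$
Minkowski's inequality, (2) and (6) give $\|\eta'\|_{L^2}\lesssim\varepsilon$. Consider any trajectory $Z'$ of any model in $\mathfrak T$, started in $\mathcal Z$ and driven by fresh noise $\boldsymbol\xi$. Its state $Z'_{h-r}$ lies within $\zeta\rho^{h-r}$ of $\mathcal R_{h-r}(\boldsymbol\xi)$. Therefore, however its methods are chosen,
$$\sum_{r=1}^h\mathbb E\big[|\Delta_r(Z'_{h-r})|\,\big|\,\mathcal H\big]\le\eta'.$$

Under any plan in model $\Theta'$, the one-step conditional mean of $\hat v_{r-1}$ from state $z$ is at most $\hat v_r(z)-\Delta_r(z)$. Telescoping gives
$$S_h^{\Theta'}(\psi;Z_0)\le\hat v_h(Z_0)+\eta'.$$
On the actual run, the planner maximizes after seeing the true gradient. The same conditional mean therefore equals
$$\mathcal B^{\Theta,P}\hat v_{r-1}(z)\ge\hat v_r(z)-|\Delta_r(z)|-c\rho^re(z).$$
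Telescoping again and using (3) proves the lemma with $\eta=2\eta'+c\rho^h$. ∎

### A.4 Exploration without a logarithmic loss

**Lemma 4.** *The model chosen in Step 3 satisfies $\mathbb E\,S(\|(\widehat\Theta-\Theta)\phi\|)\lesssim\varepsilon$.*

*Proof.* Fix phase $k$, and write $n=2^k$ and $\tau=\tau_k$, so that $n\tau^2=\bar d^2$. A subscript $s=1,\dots,n$ refers to episode $s$. The history $\mathcal H_s$ and the matrices $V_s,R_s$ are taken at its start, and $n+1$ denotes the end of the phase. Define
$$u_s=u_{V_s},\qquad e_s=\|(\widehat\Theta_s-\Theta)\phi\|,\qquad\omega_s=1+\frac{u_1(\tilde z_s)}\tau,\qquad Y_k=\frac1n\sum_s\omega_s^\nu.$$
Then $w_s=\omega_s^{\nu-2}\le1$. Let
$$\Omega=\max_{k\le k_*}\mathbb EY_k^{1/\nu}.$$
All variables are bounded for fixed $B$, so $1\le\Omega<\infty$. We will show that $\Omega\lesssim1$.

*Step 1: determinant growth.* Let $\gamma=\bar d^{-1}\log(\det V_{n+1}/\det V_1)$. Since $w_su_1(\tilde z_s)^2\le\tau^2\omega_s^\nu$,
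$$\operatorname{tr}\big(V_1^{-1}(V_{n+1}-V_1)\big)\le\bar d\,Y_k.$$
The arithmetic–geometric mean inequality gives $\gamma\le\log(1+Y_k)\lesssim Y_k^{1/8}$. Combining this with Lemma 2 for $\lambda=w_s/\bar d$,
$$\|\gamma\|_{L^4}\lesssim\Omega^{1/4},\qquad\frac1n\sum_sw_su_s(\tilde z_s)^2\lesssim\tau^2\gamma.\tag{7}$$

*Step 2: estimation error.* Let $\Xi_s=R_s-\Theta(V_s-I)$ and $M_s=\|\Xi_sV_s^{-1/2}\|_F^2$. Put $m_k=\|\max_{s\le n+1}M_s\|_{L^4}$ and $m_{-1}=0$. Between phases, $\Xi$ is halved and $V$ stays above half its old value, so $M$ falls by a factor of at least two.

Within a phase, Lemma 2 applies. Its increments $\mu_s$ are martingale differences. Indeed, the lag is independent of the episode, and for each value of the lag, $w_s$ and $V_{s+1}$ are determined before the recorded noise is drawn. By (7),
$$\sum_s(w_s/\bar d)^2u_s(\tilde z_s)^2\lesssim\gamma,\qquad\sum_s\mu_s^2\lesssim\gamma\max_sM_s.$$
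Burkholder's inequality states that $\|\max_t|\sum_{s\le t}\mu_s|\|_{L^4}\lesssim\|(\sum_s\mu_s^2)^{1/2}\|_{L^4}$. With Cauchy–Schwarz, it yields
$$m_k\le\tfrac12m_{k-1}+c\,\Omega^{1/4}+c\sqrt{m_k\Omega^{1/4}}.$$
The last term is at most $m_k/4+c\,\Omega^{1/4}$. Thus $m_k\le\frac23m_{k-1}+c\,\Omega^{1/4}$, and so $m_k\lesssim\Omega^{1/4}$ for every $k$.

The true parameter has fitting error $\|(\Theta-\Xi_s)V_s^{-1/2}\|\le L+G+\sqrt{M_s}$. Since $\widehat\Theta_s$ minimizes this error, the triangle inequality gives, pointwise on $\mathcal Z$,
$$e_s\le2\big(L+G+\sqrt{M_s}\big)u_s.\tag{8}$$

*Step 3: each episode finds the remaining uncertainty.* Lemma 1 and (8) give
$$S(u_s)+S(e_s)\lesssim(1+\sqrt{M_s})\,S^{\widehat\Theta_s}(u_s).$$
Since $\pi_r\ge(1-\rho)\rho^r$, Jensen's inequality gives
$$\sum_{r=0}^h\rho^r\langle u_s(Z_{h-r})\rangle_{\mathcal H_s}\lesssim\langle u_s(\tilde z_s)\rangle_{\mathcal H_s}.$$
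Applying Lemma 3, and (8) once more, we obtain
$$S(u_s)+S(e_s)\lesssim(1+M_s)\big(\langle u_s(\tilde z_s)\rangle_{\mathcal H_s}+\eta\big).\tag{9}$$

*Step 4: averaging over the phase.* Let $Q=\frac1n\sum_s\mathbb E[(1+M_s)\langle u_s(\tilde z_s)\rangle_{\mathcal H_s}]$. If $\nu=2$, all weights equal one, and Cauchy–Schwarz with (7) gives $Q\lesssim\tau\,\Omega^{1/4+1/8}$.

If $\nu=1$, then $Y_k=\frac1n\sum_s1/w_s$. We use the tower property, Cauchy–Schwarz over $s$, and Hölder's inequality with exponents $4,2,4$:
$$Q\lesssim\tau\,\mathbb E\big[(1+\max_sM_s)\,Y_k^{1/2}\gamma^{1/2}\big]\lesssim\tau\,\Omega^{1/4+1/2+1/8}.$$
Also, $\mathbb E[(1+M_s)\eta]\lesssim\tau\,\Omega^{1/4}$ by (2). In both variants, (9) therefore gives
$$\frac1n\sum_s\mathbb E[S(u_s)+S(e_s)]\lesssim\tau_k\,\Omega^{7/8}.\tag{10}$$

*Step 5: closing the recursion.* Let $k<k_*$, and let $u^+$ be the uncertainty at the start of phase $k+1$. Then $u^+\le\sqrt2\,u_s$ for every episode $s$ of phase $k$. So (10) gives $\mathbb ES(u^+)\lesssim\tau_{k+1}\Omega^{7/8}$.

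For an episode of phase $k+1$ with starting history $\mathcal H$, we use (4), $\pi_r\le\rho^r$ and (2) to get
$$\langle u^+(\tilde z)\rangle_{\mathcal H}\le S(u^+)+c\big((h+1)\rho^h\big)^{1/\nu}\le S(u^+)+c\,\tau_{k+1}.$$
Jensen's inequality, conditionally on the start of that phase, now gives
$$\mathbb EY_{k+1}^{1/\nu}\le c+\mathbb ES(u^+)/\tau_{k+1}\lesssim\Omega^{7/8}.$$
Finally, $Y_0^{1/\nu}\le1+\Phi$. Hence $\Omega\lesssim\Omega^{7/8}$, which implies $\Omega\lesssim1$. Equation (10) with $k=k_*$ proves the lemma. ∎

### A.5 Regret under the full budget

*Proof of Theorem 1(b,c).* Let $\mathcal H$ be the history when $h$ steps remain, and let $e=\|(\widehat\Theta-\Theta)\phi\|$.

We first show that gradient error controls loss error up to an additive constant. Let $z^\circ$ minimize $e$ on $\mathcal Z$, and put $b_0=(f_{\widehat\Theta}-f)(Cz^\circ)$. Applying (1) to the quadratic $f_{\widehat\Theta}-f$ gives
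$$|f_{\widehat\Theta}(Cz)-f(Cz)-b_0|\le X\big(e(z)+e(z^\circ)\big)\le2Xe(z)\qquad(z\in\mathcal Z).\tag{11}$$
By (2) and (4), every plan for the last $h$ steps satisfies
$$\sum_{r=0}^h\rho^r\,\mathbb E[e(Z_{h-r})\mid\mathcal H]\lesssim S(e)+\varepsilon.\tag{12}$$

*Part (b).* By (5), (11) and (12), the fitted expected loss of each word differs from its true expected loss plus $b_0$ by at most $c(S(e)+\varepsilon)$. The chosen word is thus within $c(S(e)+\varepsilon)$ of the best word from the current state.

By contraction, the last $h$ letters of an optimal $B$-step schedule have expected loss at most $J^{\rm sch}+c\rho^h$ from any state in $\mathcal Z$. Taking expectations and using Lemma 4 gives $\mathrm{Reg}^{\rm sch}_B\lesssim\varepsilon$.

*Part (c).* Put $\psi=-f_{\widehat\Theta}\circ C$. Then
$$\begin{aligned}
-J^{\rm all}&\le S(-f\circ C)+c\rho^h&&\text{by (3)}\\
&\le S(\psi)+b_0+c(S(e)+\varepsilon)&&\text{by (11)}\\
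&\le S^{\widehat\Theta}(\psi)+b_0+c(S(e)+\varepsilon)&&\text{by Lemma 1}\\
&\le\mathbb E[\psi(z_B)\mid\mathcal H]+b_0+\eta+c(S(e)+\varepsilon)&&\text{by Lemma 3 and (12)}\\
&\le-\mathbb E[f(x_B)\mid\mathcal H]+\eta+c(S(e)+\varepsilon)&&\text{by (11) and (12).}
\end{aligned}$$
Taking expectations and using Lemmas 3 and 4 gives $\mathrm{Reg}^{\rm all}_B\lesssim\varepsilon$. ∎

### A.6 Necessity of the rates

*Proof of Theorem 2.* Write $x=(\mathsf a,\mathsf s,\mathsf o,y)\in\mathbb R^3\times\mathbb R^{d-3}$. Let $\mathfrak T$ consist of the objectives
$$f_\theta(x)=\tfrac12\|x\|^2+\mathsf a+\mathsf o+\mathsf s\,\theta^\top y,\qquad\|\theta\|\le\tfrac12.$$
Their Hessians have spectrum in $[\frac12,\frac32]$. Noise enters only the $\mathsf s$ coordinate, with density $\cos^2(\pi t/2)$ on $[-1,1]$.

The derivative of the square root of this density has $L^2$ norm $\pi/2$. Total variation is at most the $L^2$ distance between root densities, and the square of that distance is subadditive over products. Hence $n$ i.i.d. draws and their shifts by $t$ satisfy
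$$\mathrm{TV}\le2\sqrt n\,|t|.\tag{13}$$

Let $\alpha=\frac14$. Every method sets $\mathsf a^+=\mathsf s^+=0$ and $\mathsf o^+=\alpha g^{\mathsf s}$. Starting from $z_0=0$, we always have $g^{\mathsf a}=1$. Given the state, the only gradient coordinate that depends on $\theta$ is $g^{\mathsf s}=\theta^\top y+\xi$. Up to a constant that does not depend on the router,
$$\mathbb Ef_\theta(x_B)=\tfrac12\mathbb E\|y_B\|^2+\mathbb E\varphi(\theta^\top y_{B-1}),\qquad\varphi(t)=\alpha t+\tfrac12\alpha^2t^2.\tag{14}$$
Note that $\varphi'\ge\frac18$ on $[-1,1]$.

*Part (a).* Take $z=x$, and let method $i$ set $y^+=\alpha g^{\mathsf a}\mathbf e_i$. Then $A_i=0$ and $\|D_i\|=\alpha$, so stability holds. Also, $\|y_B\|$ is constant. Put
$$n=\lceil8B/K\rceil,\qquad\epsilon=\frac1{16\sqrt n},\qquad\theta^{(j)}=-4\epsilon\,\mathbf e_j.$$
Under $\theta=0$, averaging over $j$ shows that some $j$ satisfies
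$$\Pr(\text{method }j\text{ is used more than }n\text{ times})+\Pr(i_{B-2}=j)\le\frac{B/n+1}K\le\frac58.$$
Under $\theta^{(j)}$, only the responses that follow a use of $j$ change in law, by a shift of $-\epsilon$. By (13), we can couple the first $n$ of them to agree with those under $\theta=0$ with probability at least $\frac78$. We share all other randomness between the two runs.

It follows that $i_{B-2}\ne j$ with probability at least $\frac14$ under $\theta^{(j)}$. By (14), the regret against method $j$ is at least $\epsilon/32\ge\sqrt{K/B}/1536$.

*Part (b).* Take $B_0=4^{32}$ and
$$\ell=\lfloor\tfrac1{16}\log_4B\rfloor\ge2,\qquad k=\min\{\lfloor\log_2K\rfloor,d-3\},\qquad m=\min\{\ell,\lfloor(d-3)/k\rfloor\}.$$
Then $km$ is at least an absolute constant times $\min\{d,\log K\log B\}$. We use $km$ coordinates of $y$, and every method sets the others to zero.

Index the methods by $\sigma\in\{\pm1\}^k$, duplicating some to reach $K$. The memory consists of a register $\mathsf r=(\mathsf r_1,\dots,\mathsf r_m)\in(\mathbb R^k)^m$ and a delay line $\mathsf w_1,\dots,\mathsf w_{\ell-1}\in\mathbb R^{km}$. Write $\mathsf w_\ell=y$. Method $\sigma$ applies
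$$\mathsf r_1^+=\frac{\alpha g^{\mathsf a}\sigma}{\sqrt k},\qquad\mathsf r_{t+1}^+=\alpha\mathsf r_t,\qquad\mathsf w_1^+=\alpha\mathbf 1\{\sigma_1=1\}\,\mathsf r,\qquad\mathsf w_{t+1}^+=\alpha\mathbf 1\{\sigma_1=-1\}\,\mathsf w_t.$$
Each state coordinate is copied to at most two places, and each place has one source. So $\|A_i\|\le\sqrt2\,\alpha$, while $\|D_i\|=\alpha$. This gives $\|A_i-D_iHC\|<\frac34$. The state dimension is at most $d(\ell+1)$.

The vector $y_q$ vanishes unless the first bits of the last $\ell$ methods were $(+,-,\dots,-)$. Occurrences of this pattern cannot overlap, so at most $n=\lfloor B/\ell\rfloor$ responses are informative. Coordinate $j$ of $y$ takes values in $\{0,\pm s_j\}$ for a fixed $s_j\ge\alpha^{2\ell}/\sqrt k$. The $m$ methods that precede the pattern can set all $km$ signs freely.

Put $\epsilon=1/(8\sqrt n)$, and draw $\theta_j=\pm\epsilon/s_j$ with independent uniform signs. Since $n\ge B^{3/4}$ and $d\le B^{1/4}$,
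$$\|\theta\|\le\epsilon\,d\,B^{1/8}\le\tfrac18,\qquad|\theta^\top y|\le km\epsilon\le1.$$
For each $\theta$, some schedule achieves $\theta^\top y_{B-1}=-km\epsilon$ and $y_B=0$. By (14), every router therefore has
$$\mathrm{Reg}^{\rm sch}_B\ge\frac\epsilon8\sum_{j=1}^{km}\Pr(\theta_jy_{B-1,j}\ge0).$$

Fix all signs except the $j$th. Because the noise is symmetric, the whole run can be simulated from $n$ i.i.d. draws of $\theta_js_j+\xi$ and independent randomness. By (13), the two possible laws of the run are within total variation $4\sqrt n\,\epsilon=\frac12$. Each probability in the sum thus averages to at least $\frac14$ over the signs. Hence some $\theta$ satisfies
$$\mathrm{Reg}^{\rm sch}_B\ge\frac{km\epsilon}{32}\ge\frac{km}{256}\sqrt{\frac\ell B},$$
which proves (b). ∎
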